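# The Complexity of Lifted Inference in Smooth Relational Hybrid Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational hybrid models describe populations whose members have both discrete and continuous attributes. We determine the worst-case cost of accurate inference in a general non-Gaussian class of these models. Each of $n$ individuals has finite-valued attributes and $d$ bounded real attributes. Each parfactor relates at most $k\ge2$ individuals, and the log-potentials are Hölder smooth of order $s$. Let

$$\alpha=\min\Big\{1,\ \frac{2d(k-1)}{2s+d}\Big\}.$$

Given arbitrary observations of individual attributes, our algorithm samples the posterior within total variation $\epsilon$, and estimates its normalizing constant within relative error $\epsilon$, in time $\exp(n^{\alpha}\log^{O(1)}(n/\epsilon))$. Under the randomized Exponential Time Hypothesis the exponent $\alpha$ is optimal, even for one fixed model and constant error on one marginal. We also prove, unconditionally, that mixtures of product distributions can need $\exp(n^{\Omega(1)})$ components to approximate models in this class.

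## 1 Introduction

Water levels in a network of wells, positions in a team of robots, and prices in a market are real quantities attached to many similar individuals. A relational model specifies their joint distribution by a few potentials, each applied to every tuple of individuals. The ground model is then fully connected, and generic inference takes time exponential in the population size.

Lifted inference avoids this cost in two classical settings. Discrete attributes can be summarized by histograms [10; 21], and Gaussian attributes by structured covariances [9]. Choi and Amir [8] sought a method for general hybrid models that would also survive individual observations. They proposed replacing potentials by mixtures of iid distributions. Their error bounds require the potentials to extend to much larger populations, and do not bound the number of mixture components. This leaves a basic question open: how much can relational structure save when the potentials are not Gaussian?

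We answer this question for bounded attributes of single individuals and Hölder smooth log-potentials. With $\alpha$ as above, we prove three results.

- **An algorithm (Theorem 6).** Sampling, marginal inference and estimation of the normalizing constant take time $\exp(n^{\alpha}\log^{O(1)}(n/\epsilon))$. Every individual may carry different evidence. No extendibility, convexity or weak coupling is assumed.
- **A matching lower bound (Theorem 7).** Under the randomized Exponential Time Hypothesis, one fixed model needs time $\exp(n^{\alpha}/\log^{O(1)}n)$. Only the population and the observations vary.
- **A limit on variational forms (Theorem 8).** Even without observations, a mixture of product distributions can need $\exp(\Omega(n^{\alpha_0}))$ components, where $\alpha_0=\min\{1,d(k-1)/(s+d)\}$. Here the potential depends on $n$, but its smoothness bound does not.

Thus, under the hypothesis, time $\exp(n^{1-\Omega(1)})$ is achievable exactly when $s>(k-\frac32)d$. For Lipschitz pairwise log-potentials on one real attribute, the worst-case cost is $\exp(n^{2/3+o(1)})$. By comparison, approximating the potential uniformly by piecewise polynomials and counting their sufficient statistics gives the exponent $\min\{1,kd/s\}$, which saves nothing in this example.

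The exponent has a short explanation. Conditioning on $m$ local moments of the population leaves interactions of size $m^{-s/d}$. Conditioning also on about $m$ *random* linear statistics weakens their effect by a further factor $m^{-1/2}$. An individual takes part in about $n^{k-1}$ factors. The conditioned model is therefore weakly coupled once $n^{k-1}m^{-s/d-1/2}\le1$.

Section 2 defines the models and Section 3 collects background. We present the algorithm (Sections 4 and 5), its error analysis (Section 6) and the lower bounds (Section 7). Section 8 discusses earlier work.

## 2 Smooth Relational Hybrid Models (RHMs)

Fix integers $k\ge2$ and $d\ge1$, a rational $s>0$, and a finite set $\mathcal T$. The **state** of individual $i$ is a point $x_i\in\mathcal X=\mathcal T\times[0,1]^d$, which lists its discrete and continuous attributes. An **RHM with evidence** on $n\ge2$ individuals is the distribution

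$$P(dx)=\frac1Z\exp\Big(\sum_{i_1,\dots,i_k=1}^nW(x_{i_1},\dots,x_{i_k})\Big)\prod_{i=1}^n\nu_i(dx_i).\tag{1}$$

The sum is the **energy**, and $W$ is the log-potential. The probability measures $\nu_i$ are arbitrary. An observation makes $\nu_i$ a point mass in the observed attributes, and soft evidence reweights it.

**Definition** ($s$-smooth). Write $s=a+\tau$ with $a$ an integer and $0<\tau\le1$. The function $W$ is **$s$-smooth with bound $C_W$** if, for all values of the discrete arguments, its partial derivatives of orders $0,\dots,a$ are bounded by $C_W$, and those of order $a$ are $\tau$-Hölder with constant $C_W$.

Equation (1) covers any fixed set of parfactors over individual attributes that have $s$-smooth logarithms and at most $k$ parameter variables. Their logarithms add. A term of lower arity receives dummy arguments and is divided by a power of $n$. Inequality constraints are removed by inclusion–exclusion. Several populations are distinguished by an observed discrete attribute, and a global variable is a population of size one.

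We assume that $W$ can be evaluated at rational points to accuracy $\eta$ in time polynomial in $1/\eta$ and the input length. We also assume that the $\nu_i$-masses of the cells of a dyadic grid are rationals computable in polynomial time, and that $\nu_i$ can be sampled within a cell. Uniform measures conditioned on rational observations have these properties.

The letter $C$ denotes constants that depend only on $k,d,s,|\mathcal T|$ and $C_W$. We write $\tilde O(m)$ for $m\log^{O(1)}(n/\epsilon)$, and $|\cdot|$ for the Euclidean norm of a vector or tensor.

## 3 Background: Histograms and Sketches

Let $\Omega$ be a set of $M\ge2$ states. For $x\in\Omega^n$ and a set $A$ of individuals, the **histogram** of $A$ is $\mu_A=\sum_{i\in A}\delta_{x_i}\in\mathbb R^\Omega$. We write $\mu_x$ for the histogram of the whole population. A vector-valued map $u$ on $\Omega$ extends linearly to $\mathbb R^\Omega$ by $u(\Delta)=\sum_\omega\Delta(\omega)u(\omega)$.

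If $S:\Omega\to\mathbb Z^r$ has entries bounded by $a$, then $S(\mu_A)$ has at most $(2na+1)^r$ values. Under any product weighting of the states, dynamic programming over partial sums computes the total weight of each value. It also samples the states given that value. The time is polynomial in $(2na+1)^r$ and the input size. We call a value **realizable** if it has positive weight under the $\nu_i$.

The first lemma is a version of the width estimates of Kashin and of Garnaev and Gluskin [18; 14]. Its proof uses Maurey's sampling argument, as in Oliveira's transfer principle [22].

**Lemma 1** (*Sketch*). *Let $u$ be a rational map on $\Omega$ with $|u(\omega)|\le1$, and let $q\ge2$ be an integer. There is a map $g:\Omega\to\frac1{qr}\mathbb Z^r$, with $r=O(q\log M)$ and $|g(\omega)|\le3$, such that*

$$|u(\Delta)|^2\le|g(\Delta)|^2+\frac{13}{q}\|\Delta\|_1^2\qquad\text{for all }\Delta\in\mathbb R^\Omega.\tag{2}$$

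*It can be found in expected time $M^{O(q)}$ times a polynomial in the size of $u$.*

*Proof.* Let $\mathcal V$ be the set of sums of $q$ vectors of the form $\pm\delta_\omega$, so $|\mathcal V|\le(2M)^q$. By the Johnson–Lindenstrauss lemma [1], a suitably scaled random sign matrix $R$ with $O(\log|\mathcal V|)$ rows satisfies
$$|u(v)|\le|Ru(v)|\le2|u(v)|\qquad\text{for all }v\in\mathcal V$$
with probability at least $1/2$. We test this by enumeration and repeat until it holds.

The quadratic form $\Sigma(v)=|Ru(v)|^2-|u(v)|^2$ is nonnegative on $\mathcal V$, and $\Sigma(\delta_\omega)\le4$. Suppose $\|\Delta\|_1=1$. Let $v$ be the sum of $q$ independent signed point masses, each with mean $\Delta$. Then
$$0\le\mathbb E\,\Sigma(v)\le q(q-1)\Sigma(\Delta)+4q,$$
so $\Sigma(\Delta)\ge-8/q$.

Obtain $g(\omega)$ by rounding $Ru(\omega)$. Then $|g(\Delta)-Ru(\Delta)|\le1/q$, and the squared norms differ by at most $5/q$. Homogeneity gives (2). □

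We call $g$ a **$q$-sketch** of $u$. The second lemma is standard.

**Lemma 2** (*Random Signs*). *Let $G$ be positive semidefinite, let $\lambda\ge0$ satisfy $\lambda\|G\|_{\rm op}\le1/4$, and let $\varepsilon$ be a uniform sign vector. Then $\mathbb E\,e^{\lambda\varepsilon^\top G\varepsilon}\le e^{2\lambda\operatorname{tr}G}$.*

*Proof.* For a standard Gaussian vector $z$,
$$\mathbb E\,e^{\lambda\varepsilon^\top G\varepsilon}=\mathbb E\,e^{\sqrt{2\lambda}\,z^\top G^{1/2}\varepsilon}\le\mathbb E\,e^{\lambda z^\top Gz}=\det(I-2\lambda G)^{-1/2}.$$
Now use $-\frac12\log(1-t)\le t$ on $[0,\frac12]$. □

## 4 Algorithm: Sliced Lifted Inference

We may assume that $W$ is symmetric. We may also assume $n=2^L$, by adding individuals with a new discrete value on which $W$ vanishes.

Section 5 replaces $\mathcal X$ by a finite set $\Omega$ and the energy by a polynomial $H(\mu_x)$. It also supplies an integer statistic $f$. Each value $\sigma$ of $f$ defines a **slice**, the polytope

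$$K_\sigma=\{\mu\in\mathbb R_{\ge0}^\Omega:\ \|\mu\|_1=n,\ f(\mu)=\sigma\}.$$

For each slice, Section 5 gives a map $u$ and a number $\Lambda\ge1$ that control the curvature of $H$ there. Let $g$ be a $\lceil624\Lambda\rceil$-sketch of $u$, and put $S=(f,g)$. Let $\Pi(v)$ be a point $\mu\in K_\sigma$ minimizing $|u(\mu-v)|$, chosen by a fixed rule. Finding it is a convex quadratic program.

An ordering $\pi$ of the individuals defines blocks. The set $A_t$ consists of the first $2^t$ individuals, and $B_t=A_{t+1}\setminus A_t$. The subroutine *Double* estimates the field on the next block from the individuals already drawn.

> **Algorithm Double**
>
> **Input:** a value $\sigma$ and an ordering $\pi$.
> **Output:** a valuation $x\in\Omega^n$ and its probability $Q(x\mid\sigma,\pi)$.
>
> 1. Draw the state of the first individual uniformly from $\Omega$.
> 2. For $t=0,\dots,L-1$:
>    - Set $\hat\mu_t=\Pi(2^{L-t}\mu_{A_t})$ and $h_t=\nabla H(\hat\mu_t)\in\mathbb R^\Omega$.
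>    - Choose a realizable value of $S(\mu_{B_t})$ uniformly.
>    - Among valuations of $B_t$ with that value, draw one with probability proportional to $\prod_{i\in B_t}\nu_i(x_i)e^{h_t(x_i)}$.

The last two steps use the dynamic program of Section 3. The main routine corrects the output of *Double* by importance weights.

> **Algorithm Sliced-Inference**
>
> **Input:** an RHM with evidence and an accuracy $\epsilon$.
> **Output:** an estimate $\hat Z$ and a sample.
>
> 1. Compute $H$, $f$ and the set $\mathcal F$ of realizable values of $f(\mu_x)$. Compute $u$ and $g$ for each $\sigma\in\mathcal F$.
> 2. Repeat $T$ times, with $T$ as in Section 6: draw $\sigma\in\mathcal F$ and $\pi$ uniformly, draw $x$ by *Double*, and record
> $$w=|\mathcal F|\cdot\mathbf 1[f(\mu_x)=\sigma]\cdot\frac{e^{H(\mu_x)}\prod_i\nu_i(x_i)}{Q(x\mid\sigma,\pi)}.$$
> 3. Return the mean weight as $\hat Z$. Select one $x$ with probability proportional to its weight, and draw each final state from $\nu_i$ within the cell $x_i$. If all weights vanish, return any valuation.

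## 5 Slicing an RHM

### 5.1 Decomposing the Potential

Choose $J=O(\log(n/\epsilon))$ so that $Cn^k2^{-J\min(s,1)}\le\epsilon$ for a sufficiently large $C$. An element of $\Omega$ is a discrete value together with a dyadic cube of side $2^{-J}$. We represent the cube by its center and write $\nu_i(\omega)$ for the mass of the cell. Thus $n\le M\le(n/\epsilon)^{O(1)}$.

**Lemma 3** (*Multiscale Form*). *In polynomial time one can compute, for $0\le j\le J$, maps $\ell_j:\Omega\to\mathbb Q^{N_j}$ and symmetric $k$-linear forms $W_j$ with these properties.*

1. *$N_j\le C2^{jd}$ and $\|\ell_j(\omega)\|_1\le C$. The entries of the $\ell_j$ have a common denominator of size $M^{O(1)}$.*
2. *The coefficients of $W_j$ are at most $C2^{-js}$ in absolute value.*
3. *The polynomial $H(\mu)=\sum_jW_j(\ell_j(\mu),\dots,\ell_j(\mu))$, evaluated at the histogram of cells, is within $\epsilon$ of the energy of every valuation.*

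*Proof.* On each dyadic cube of side $2^{-j}$, take the tensor-product Lagrange basis of degree $\lceil s\rceil$ in each coordinate, with equally spaced nodes. Take one copy for each discrete value, and extend the basis functions by zero. Let $\ell_j(\omega)$ list their values at $\omega$. Only boundedly many are nonzero, and these are values of fixed rational polynomials at dyadic points. This gives the first property.

Let $I_jW$ interpolate $W$ on each product of $k$ such cubes, using symmetric rational node values accurate to $2^{-Js}$. Interpolation has bounded norm and reproduces the Taylor polynomial of $W$. Hence $|W-I_jW|\le C2^{-js}$ on each closed product cube.

Put $I_{-1}W=0$. On each product cube of level $j$, the difference $I_jW-I_{j-1}W$ equals its own interpolant. Its node values are at most $C2^{-js}$ in absolute value, and we take them as the coefficients of $W_j$.

The sum over $j$ telescopes to $I_JW$. Replacing $W$ by $I_JW$ and moving points to cell centers changes each of the $n^k$ terms by at most $C2^{-J\min(s,1)}$. □

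### 5.2 Choosing the Statistics

Suppose $\alpha<1$, and let $m=\lceil n^{\alpha/2}\rceil^2$. The definition of $\alpha$ gives

$$\frac sd>k-\frac32\ge\frac{k-1}2,\qquad n^{k-2}m^{1/2-s/d}\le\frac mn.\tag{3}$$

**Lemma 4** (*Curvature on a Slice*). *Let $\alpha<1$. There are $\Lambda=\tilde O(m)$ and a statistic $f:\Omega\to\mathbb Z^r$, with $r=\tilde O(m)$ and entries of size $M^{O(1)}$, such that the following holds. Every nonempty slice $K$ has a map $u$ with $|u(\omega)|\le1$ and*

$$|\nabla^2H(\mu)[\Delta,\Delta']|\le\frac\Lambda n\,|u(\Delta)|\,|u(\Delta')|\qquad(\mu\in K,\ \ \Delta,\Delta'\in K-K).\tag{4}$$

*These objects can be computed in expected time $e^{\tilde O(m)}$.*

*Proof.* Call a level $j$ coarse if $2^{jd}\le m$, and fine otherwise. The statistic $f$ has two parts, both scaled to be integral. The first lists the coarse $\ell_j$ and has $O(m)$ coordinates. The second is a $q$-sketch of the map obtained by concatenating the fine $\ell_j$ and dividing by $C(J+1)$.

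Every $\Theta\in K-K$ has $f(\Theta)=0$ and $\|\Theta\|_1\le2n$. For a suitable $q=\tilde O(m)$, inequality (2) therefore gives

$$\ell_j(\Theta)=0\quad(j\text{ coarse}),\qquad|\ell_j(\Theta)|\le n/\sqrt m\quad(j\text{ fine}).\tag{5}$$

In particular, coarse levels contribute nothing to the left side of (4).

Fix a rational $\mu_0\in K$. For a fine $j$ and $0\le l\le k-2$, define a tensor of order $l+1$ by
$$T_{j,l}(\omega)=W_j\big(\ell_j(\omega),\underbrace{\cdot,\dots,\cdot}_{l+1},\underbrace{\ell_j(\mu_0),\dots,\ell_j(\mu_0)}_{k-2-l}\big).$$
It has $N_j^{l+1}$ entries, each at most $C2^{-js}n^{k-2-l}$ in absolute value. By (3) we have $(l+1)/2\le s/d$. Since $2^{jd}>m$, it follows that
$$\Big(\frac n{\sqrt m}\Big)^l|T_{j,l}(\omega)|\le Cn^{k-2}(2^{jd})^{(l+1)/2-s/d}m^{-l/2}\le Cn^{k-2}m^{1/2-s/d}\le C\frac mn.$$
Thus the maps $v_{j,l}=\frac nm(n/\sqrt m)^lT_{j,l}$ satisfy $|v_{j,l}(\omega)|\le C$.

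Write $\mu=\mu_0+\Theta$. The binomial expansion gives
$$\nabla^2H(\mu)[\Delta,\Delta']=k(k-1)\sum_{j\text{ fine}}\sum_{l=0}^{k-2}\binom{k-2}l\big\langle T_{j,l}(\Delta),\ \ell_j(\Delta')\otimes\ell_j(\Theta)^{\otimes l}\big\rangle.$$
By (5), its absolute value is at most $C\frac mn\sum_{j,l}|v_{j,l}(\Delta)|\,|\ell_j(\Delta')|$.

Let $u$ be the concatenation of all the $v_{j,l}$ and all the fine $\ell_j$, divided by $C(J+1)$. Cauchy–Schwarz gives (4) with $\Lambda=O(m(J+1)^2)$. □

## 6 Error Analysis

Let $P_\sigma$ be the distribution on $\Omega^n$ proportional to $e^{H(\mu_x)}\prod_i\nu_i(x_i)$, restricted to $f(\mu_x)=\sigma$. It need not be exchangeable, and the constraint can create strong dependence. For this reason we draw all concentration from the random ordering $\pi$.

**Lemma 5** (*Coverage*). *Let $\alpha<1$ and $\sigma\in\mathcal F$. Let $x\sim P_\sigma$, and let $\pi$ be an independent uniform ordering. With probability at least $1-\epsilon$,*
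$$P_\sigma(x)\le e^{\tilde O(m)}\,Q(x\mid\sigma,\pi).$$

*Proof.* Write $\mu=\mu_x$, and define
$$\Delta_l=\mu_{B_l}-\mu_{A_l},\qquad\xi_l=2^{-l/2}|u(\Delta_l)|,\qquad\zeta_l=2^{-l/2}|g(\Delta_l)|.$$
Let $\xi=\max_l\xi_l$, $\zeta=\max_l\zeta_l$ and $Y=\max_l(\xi_l^2-\zeta_l^2)$. Then $\xi^2\le\zeta^2+Y$.

*Step 1: exponential moments.* Fix $l$ and put $b=2^l$. Pair the $i$-th individual of $A_l$ with the $i$-th individual of $B_l$. Given $x$ and the unordered pairs, the orientations of the pairs are independent fair signs. Hence
$$\Delta_l=\sum_{i\le b}\varepsilon_i(\delta_{\omega_i}-\delta_{\omega_i'})$$
for fixed states $\omega_i,\omega_i'$. We can therefore write $\xi_l^2=\varepsilon^\top G_u\varepsilon$ and $\zeta_l^2=\varepsilon^\top G_g\varepsilon$. Both matrices are positive semidefinite, with $\operatorname{tr}G_u\le4$ and $\operatorname{tr}G_g\le36$.

For any $v\in\mathbb R^b$, inequality (2) with $q\ge624\Lambda$ gives
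$$v^\top(G_u-G_g)v\le\frac{13}{qb}(2\|v\|_1)^2\le\frac{|v|^2}{12\Lambda}.$$
So the positive part of $G_u-G_g$ has operator norm at most $1/(12\Lambda)$. Its trace is at most $\operatorname{tr}G_u\le4$. Apply Lemma 2 to this positive part and to $G_g$, and sum over $l$:

$$\mathbb E\,e^{3\Lambda Y}\le Le^{24\Lambda},\qquad\mathbb E\,e^{\zeta^2/144}\le2L.\tag{6}$$

*Step 2: linearization.* Put $c_t=\Pi(\mu-\Delta_t)$ and
$$D_t=H(\mu)-H(c_t)-\langle h_t,\mu-c_t\rangle.$$
We have $\mu\in K_\sigma$, and Euclidean projection onto $u(K_\sigma)$ does not increase distances. Also,
$$\mu-2^{L-t}\mu_{A_t}=\sum_{l=t}^{L-1}2^{L-l-1}\Delta_l.$$
Consequently
$$|u(\mu-c_t)|\le2^{t/2}\xi,\qquad|u(\mu-\hat\mu_t)|\le2n2^{-t/2}\xi.$$
Each point $y$ of the segment from $c_t$ to $\mu$ thus satisfies $|u(y-\hat\mu_t)|\le3n2^{-t/2}\xi$.

The quantity $D_t$ is the average of $\langle\nabla H(y)-\nabla H(\hat\mu_t),\mu-c_t\rangle$ over this segment. All these points lie in $K_\sigma$. Hence (4) gives, for every valuation in the slice,

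$$|D_t|\le3\Lambda\xi^2\le3\Lambda(\zeta^2+Y).\tag{7}$$

*Step 3: one block.* Let $\mathcal G_t$ record $\pi$, the states outside $B_t$, and $S(\mu_{B_t})$. These data determine $h_t$ and $c_t$. They also determine $\zeta$, because $S$ contains $g$.

Let $P_t$ be the conditional probability of $x_{B_t}$ given $\mathcal G_t$. Let $Q_t$ be its probability in the last step of round $t$ of *Double*, given the same past and the same value of $S$. The two laws have the same support, since fixing $S(\mu_{B_t})$ keeps the valuation in the slice. Their ratio is proportional to $e^{D_t}$. Normalizing and using (7),

$$\frac{P_t}{Q_t}=e^{D_t}\,\mathbb E[e^{-D_t}\mid\mathcal G_t]\le e^{6\Lambda\zeta^2}\,e^{3\Lambda Y}\,\mathbb E[e^{3\Lambda Y}\mid\mathcal G_t].\tag{8}$$

Let $\delta=\epsilon/(2L+2)$. By (6) and Markov's inequality, the following hold outside an event of probability $(L+2)\delta$:

- $\zeta^2\le144\log(2L/\delta)$;
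- $e^{3\Lambda Y}$ and its $L$ conditional expectations are all at most $Le^{24\Lambda}/\delta$.

In that case (8) gives $P_t/Q_t\le e^{\tilde O(m)}$ for every $t$.

*Step 4: all blocks.* For fixed $\pi$, the ratio
$$P_\sigma(x_{B_t}\mid x_{A_t})\,/\,P_\sigma(x_{B_t}\mid x_{B_t^c})$$
has expectation at most one, as is seen by summing over $x_{B_t}$ first. Its denominator is at most $P_t$. Outside a further event of probability $L\delta$, we therefore have $P_\sigma(x_{B_t}\mid x_{A_t})\le P_t/\delta$ for every $t$.

The statistic $S$ has at most $N_S=e^{\tilde O(m)}$ values on any block. Hence $Q(x\mid\sigma,\pi)\ge M^{-1}\prod_t(Q_t/N_S)$. The chain rule gives
$$\frac{P_\sigma(x)}{Q(x\mid\sigma,\pi)}\le M\prod_{t=0}^{L-1}\frac{N_SP_t}{\delta Q_t}\le e^{\tilde O(m)},$$
because there are only $L=\log_2n$ blocks. □

**Theorem 6** (*Inference in Smooth RHMs*). *Consider models (1) with an $s$-smooth $W$ of fixed bound and arbitrary $\nu_i$, accessible as in Section 2. For $0<\epsilon<1/2$, a randomized algorithm with expected running time*
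$$\exp\big(n^\alpha\log^{O(1)}(n/\epsilon)\big)$$
*returns an estimate with $|\hat Z/Z-1|\le\epsilon$ with probability at least $0.9$. It also returns a sample whose law is within total variation $\epsilon$ of $P$.*

*Proof.* By Lemma 3, replacing the energy by $H$ changes $Z$ by a factor of at most $e^{\epsilon}$, and the density by a factor of at most $e^{2\epsilon}$. It suffices to treat the resulting model on $\Omega^n$, which we again denote by $P$ and $Z$.

If $\alpha=1$, enumerate the $M^n$ valuations. Otherwise run *Sliced-Inference*.

*Double* can produce every valuation of positive weight. Hence $\mathbb E[w\phi(x)]=Z\,\mathbb E_P\phi$ for every function $\phi$. Since $P(x)\le P_\sigma(x)$ on the slice $\sigma$, and $|\mathcal F|\le e^{\tilde O(m)}$, Lemma 5 yields a number $\Gamma=\tilde O(m)$ with
$$\mathbb E\big[w\,\mathbf 1[w>Ze^\Gamma]\big]\le\epsilon Z.$$

Take $T=\lceil e^\Gamma/\epsilon^2\rceil$. For $0\le\phi\le1$, let $\hat a(\phi)$ be the average of $w\phi(x)/Z$ over the trials. The part with $w\le Ze^\Gamma$ has variance at most $e^\Gamma/T\le\epsilon^2$. The remaining part is nonnegative and has mean at most $\epsilon$. Thus
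$$\mathbb E\,|\hat a(\phi)-\mathbb E_P\phi|\le3\epsilon.$$

Taking $\phi=1$ gives $|\hat Z/Z-1|\le30\epsilon$ with probability at least $0.9$. Given the trials, the expected value of $\phi$ at the selected valuation is within $|1-\hat a(1)|$ of $\hat a(\phi)$. The selected valuation is therefore within total variation $6\epsilon$ of $P$.

For finite precision, replace each $e^{h_t(\omega)}$ by a rational within a factor $1+1/n$. This changes each $Q_t$ by at most a constant factor. Use the resulting $Q$ in the weights, and compute $e^H$ to relative accuracy $\epsilon$. All these numbers have polynomial length. The total time is $e^{\tilde O(m)}$, and rescaling $\epsilon$ completes the proof. □

Posterior marginals follow, to additive error $O(\epsilon)$, by repeated sampling.

## 7 Lower Bounds

### 7.1 The Exponent Is Optimal

The randomized Exponential Time Hypothesis (**rETH**) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. We use two published facts.

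**Gap Max-Cut.** Under rETH there are constants $D\ge3$, $0<\gamma\le1$ and $c_1$ with the following property. Given an integer $a$ and an $N$-vertex graph of maximum degree $D$, no bounded-error algorithm running in time $\exp(N/\log^{c_1}N)$ distinguishes maximum cut at least $a$ from maximum cut at most $a-\gamma N$. This follows from sparsification [15], Dinur's PCP of quasi-linear size [12], and linear-size approximation-preserving reductions [23; 2]. By padding, we may assume $N=2^p$.

**Beneš networks.** There is a layered graph with $N=2^p$ inputs, $N$ outputs, $O(Np)$ vertices and maximum degree four, in which every permutation can be routed by vertex-disjoint paths. The paths can be found in polynomial time [20].

**Theorem 7** (*Hardness of a Fixed Model*). *Assume rETH. For all $k\ge2$, $d\ge1$ and rational $s>0$, there are a constant $c$ and a fixed $s$-smooth $W$, evaluable as in Section 2, with the following property. Each individual has a hidden attribute in $\{\pm1\}$ and an observed attribute in $[0,1]^d$. No bounded-error algorithm running in time $\exp(n^\alpha/\log^cn)$ can do either of these tasks for all observations:*

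1. *estimate $Z$ within a factor of two;*
2. *estimate the posterior probability of one binary attribute within $1/4$, when other binary attributes may also be observed.*

*Proof.* We encode a cut problem by a sparse matrix. We then transmit that matrix through many weak couplings, which a smooth potential can provide.

*Step 1: a fixed host graph.* For $N=2^p$, take $N$ terminals and $2D$ Beneš networks. Join terminal $v$ to input $v$ and output $v$ of each network. This host has maximum degree $4D$ and a vertex set $V$ of size $O(Np)$. Number its edges within $\{1,\dots,E\}$, where $E=O(Np)$ is a power of two.

Let $\mathcal D_p$ be the set of vectors in $\{0,\pm1\}^E$ supported on the edges at a single host vertex. It has $O(Np)$ elements. Let $a_1,\dots,a_E\in\{\pm1\}^E$ be the rows of the Walsh–Hadamard matrix.

*Step 2: the potential.* Fix an efficiently computable $C^\infty$ function $\varphi$, supported inside the unit cube, with $\varphi(y)=y_1-\frac12$ on $[\frac14,\frac34]^d$.

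In the slab $1/(p+1)<y_1<1/p$, place disjoint dyadic cubes of side $\eta_p=\Theta(N^{-1/d}p^{-3})$. Use one cube for each $j\le E$ and one for each $v\in\mathcal D_p$. Let $\varphi_{p,j}$ and $\varphi_{p,v}$ be the copies of $\varphi$ rescaled to these cubes. Let $\theta_p$ be a power of two within a factor two of $\eta_p^s$. Define
$$U(y,y')=\sum_p\theta_p\sum_{j\le E}\sum_{v\in\mathcal D_p}\langle a_j,v\rangle\,\varphi_{p,j}(y)\,\varphi_{p,v}(y').$$
For states $(z_i,y_i)\in\{\pm1\}\times[0,1]^d$, let $W=z_1z_2\,U(y_1,y_2)$, ignoring the other $k-2$ arguments.

We have $|\langle a_j,v\rangle|\le4D$, so the summands of $U$ are $s$-smooth with a common bound. Their supports are disjoint, and their derivatives of order below $s$ tend uniformly to zero as $p$ grows. At most two summands contribute to a difference between two points. Hence $U$ is $s$-smooth. Evaluation to accuracy $\eta$ involves only levels with $2^p\le\eta^{-O(1)}$.

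*Step 3: encoding a graph.* Given a Gap Max-Cut graph $G$, split its edges greedily into $2D$ matchings. Route each matching in its own network. Every edge of $G$ becomes a path between its two terminals, and these paths are internally disjoint. Let $e_0$ be their total length.

Define an $E\times V$ matrix $F$. For the first edge $vv'$ of each path, the row is $\pm(\delta_v-\delta_{v'})$. For every other path edge it is $\pm(\delta_v+\delta_{v'})$. All remaining rows are zero. The row signs are independent and uniform. Every column $F_v$ belongs to $\mathcal D_p$.

For $\beta\in\{\pm1\}^V$, each path edge contributes $0$ or $4$ to $|F\beta|^2$. All edges of a path can contribute if its terminals differ, and all but one if they agree. Together with convexity, this gives

$$\mathrm{OPT}:=\max_{\beta\in[-1,1]^V}|F\beta|^2=4\big(e_0-|E(G)|+\operatorname{maxcut}(G)\big)\le4E.\tag{9}$$

Fix a maximizer $\beta^*\in\{\pm1\}^V$ that does not depend on the row signs.

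*Step 4: the observations.* For each $v\in V$, create $b$ *main* individuals, observed at a point where $\varphi_{p,F_v}$ equals a common value $\rho\in[0,\frac14]$. For each $j\le E$, create $b'$ *mediators*, observed at a point where $\varphi_{p,j}=\frac14$. Put $n_1=b|V|$ and $n=n_1+b'E$.

Let $\bar z_v$ be the mean binary attribute of the main individuals of $v$. The energy is
$$\kappa\sum_{j\le E}\ \sum_{i\text{ a mediator of }j}z_i\,\langle a_j,F\bar z\rangle,\qquad\kappa=n^{k-2}\theta_p\,b\,\rho/4.$$

Set $b'=\lceil640E|V|/(\gamma N)^2\rceil\,b$, so that $bN\le n\le O(bNp^3)$. We want a rational $\kappa$ with
$$\frac{\gamma N}{160E^2}\le\kappa^2\le\frac{\gamma N}{80E^2}.$$
Such a $\kappa$ is at most $N^{-1/2}$. Some $\rho\le\frac14$ therefore attains it whenever $(bN)^{k-1}\ge16N^{1/2}/\theta_p$. The right side is at most $N^{1/2+s/d}p^{O(1)}$. Taking the least such positive integer $b$ gives

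$$N\le n\le N^{1/\alpha}p^{O(1)}.\tag{10}$$

*Step 5: the posterior.* Average over the mediators. The main attributes then have probability proportional to $e^\Phi$, where
$$\Phi=b'\sum_{j\le E}\log\cosh\big(\kappa\langle a_j,F\bar z\rangle\big).$$
Put $\lambda=b'\kappa^2E/2$. The choice of $b'$ ensures $\lambda\gamma N\ge2n_1$. Since $\log\cosh t\le t^2/2$ and the $a_j$ are orthogonal,

$$\Phi\le\lambda|F\bar z|^2\le\lambda\,\mathrm{OPT}.\tag{11}$$

Over the row signs, $\mathbb E\langle a_j,F\beta^*\rangle^4\le3\,\mathrm{OPT}^2$. With probability at least $0.9$, the sum of these fourth powers is thus at most $30E\cdot\mathrm{OPT}^2$. In that case $\log\cosh t\ge t^2/2-t^4/12$ gives

$$\max\Phi\ge\lambda(\mathrm{OPT}-5\kappa^2\,\mathrm{OPT}^2)\ge\lambda(\mathrm{OPT}-\gamma N).\tag{12}$$

*Step 6: recovering the cut value.* The constant $Z$ is the average of $e^\Phi$ over $2^{n_1}$ valuations. Hence
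$$\max\Phi-n_1\log2\le\log Z\le\max\Phi.$$
By (11) and (12), a factor-two estimate of $Z$ places $\mathrm{OPT}$ in an interval of length $2\gamma N$.

With a marginal estimator, fix the main attributes one at a time. Each time choose a value whose estimated conditional probability is at least $1/2$, using repetition to make all the estimates reliable. The resulting valuation has probability at least $4^{-n_1}$, so it satisfies $\Phi\ge\max\Phi-2n_1$. By (11) and (12),
$$\mathrm{OPT}-2\gamma N\le|F\bar z|^2\le\mathrm{OPT}.$$

In both cases (9) places the maximum cut in an interval of length $\gamma N/2$. We used polynomially many inference calls. By (10), their total time contradicts the hardness of Gap Max-Cut when $c$ is large enough. □

A sampler with total variation error $1/10$ would give the marginal estimates, so the same bound applies to sampling.

### 7.2 The Size of Variational Forms

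The variational forms of [8] are mixtures of iid distributions. The next bound allows arbitrary product components and needs no complexity assumption. Recall that $\alpha_0=\min\{1,d(k-1)/(s+d)\}$.

**Theorem 8** (*Number of Components*). *For every sufficiently large $n$ there is an $s$-smooth $W$ on $[0,1]^{kd}$, with bound independent of $n$, such that the following holds when all $\nu_i$ are uniform. Every mixture of product distributions within total variation $1/2$ of $P$ has $\exp(\Omega(n^{\alpha_0}))$ components.*

*Proof.* Let $m=\lfloor c_0n^{\alpha_0}\rfloor$ for a small constant $c_0$, and let $b=\lfloor n/m\rfloor$. Place $2m$ disjoint congruent cubes of side $\Theta(m^{-1/d})$ within half of the unit cube. On them put translates $\psi_j^+,\psi_j^-$ ($j\le m$) of one rescaled smooth bump. The bump takes values in $[0,1]$ and equals one on a fixed fraction of its cube. With $\psi_j=\psi_j^++\psi_j^-$, define
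$$W(y,y',\dots)=m^{-s/d}\sum_{j\le m}\Big[\frac{2b}n\psi_j(y)-\psi_j(y)\psi_j(y')-2\psi_j^+(y)\psi_j^-(y')\Big].$$
This function is $s$-smooth with a bound independent of $n$.

Put $v_j^\pm=\sum_i\psi_j^\pm(x_i)$ and $\theta=n^{k-2}m^{-s/d}$. The energy equals $\theta(mb^2-R)$, where
$$R=\sum_j\big[(b-v_j^+-v_j^-)^2+2v_j^+v_j^-\big]\ge0.$$

We have $R=0$ when $b$ individuals lie on the plateau of each $\psi_j^+$ and the rest avoid all cubes. Since $(mb)!/(b!)^m\ge(m/e)^{mb}$, this event has volume at least $e^{-Cn}$. Hence $R\le(C+1)n/\theta$ with $P$-probability at least $1-e^{-n}$. Moreover $\theta n/m\ge c_0^{-(s+d)/d}$. For small $c_0$ we therefore get $R\le mb^2/400$ with that probability.

Let $v=v^+-v^-\in\mathbb R^m$, and let $\beta$ be its sign vector, with ties broken by fair coins. Exchanging the two cubes of a pair preserves $P$, so $\beta$ is uniform on $\{\pm1\}^m$. The identity $|v_j|=v_j^++v_j^--2\min(v_j^+,v_j^-)$ gives $|v-b\beta|^2\le4R$. Thus $|v-b\beta|\le0.1\,b\sqrt m$ with probability at least $1-e^{-n}$.

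Under a product distribution, $v$ is a sum of $n$ independent vectors of norm at most one. With probability at least $0.9$, it lies within $\sqrt{10n}\le0.1\,b\sqrt m$ of its mean.

Now suppose a mixture is within total variation $1/2$ of $P$. With $P$-probability at least $0.3$, the vector $b\beta$ then lies within $0.2\,b\sqrt m$ of the mean of some component. Two sign vectors this close to the same mean differ in at most $0.04m$ coordinates. One component therefore accounts for at most $2^{m/4}$ sign vectors, and the mixture has at least $0.3\cdot2^{3m/4}$ components. □

## 8 Related Work

For discrete models, counting arguments give exact inference in time polynomial in the population size [10; 21]. Bui, Huynh and de Salvo Braz [5] allow distinct soft evidence on every individual for a single unary predicate. Lower bounds for discrete lifted inference [16; 4] encode computations in relations among individuals. Theorem 7 uses only individual attributes, and determines the exponent as a function of smoothness.

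For continuous models, Choi, Hill and Amir [9] treat Gaussian potentials. The error analysis of Choi and Amir [8] builds on the finite de Finetti bounds of Diaconis and Freedman [11]. Chen, Yang, Natarajan and Ruozzi [7] optimize mixtures of product distributions for general hybrid models and cluster continuous evidence, without a worst-case accuracy guarantee. Theorem 8 limits both kinds of mixture. Feldstein and Belle [13] extend lifted model counting to weighted model integration. To our knowledge, no earlier work gives matching bounds for general smooth potentials.

The closest algorithms come from spin systems. Park, Yang, Yun and Shin [24] approximate partition functions with low-rank couplings by dynamic programming, and our coarse statistics follow the same principle. Koehler, Lee and Risteski [19] sample Ising models with few outlying eigenvalues. Their time is exponential in the total magnitude of the negative outliers, which can have order $n$ in (1), and their analysis concerns pairwise binary models. Jain, Koehler and Risteski [17] handle higher arity and obtain tight subexponential bounds for additive error $o(n)$ in $\log Z$. Theorem 6 achieves additive error $O(\epsilon)$.

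Several of our tools have precedents. Extrapolating from a random prefix is the idea behind the greedy Max-Cut algorithm of Mathieu and Schudy [25]. The passage from a typical likelihood ratio to a sample size follows Chatterjee and Diaconis [6]. The mediators use the known correspondence between restricted Boltzmann machines and Hopfield networks [3]. The main new steps are Lemmas 4 and 5, which use sketches to control a Gibbs distribution under hard constraints, and the smooth encoding in Theorem 7.

## 9 Conclusions

For relational hybrid models with bounded individual attributes, $s$-smooth log-potentials and arbitrary individual observations, inference to fixed accuracy takes time $\exp(n^{\alpha+o(1)})$. Under rETH no smaller exponent is possible. The algorithm adds a random sketch to the histogram of classical lifted inference, and uses a random ordering in place of exchangeability.

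The results do not cover unbounded attributes, hard constraints between individuals, or observed relations between pairs. The lower bound on time uses observations. The optimal exponent for models without observations remains open.
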